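\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage{parskip}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{claim}[proposition]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\cin}{c^{\mathrm{in}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Learning a Neuron by Gradient Descent: \\
Undecidable Dynamics and Uncomputable Implicit Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the implicit bias of gradient descent on one-hidden layer ReLU networks is uncomputable, already when the labels come from a single teacher neuron. From any program we construct a rational dataset on which training both layers, from a small random initialisation and with a constant step size, reaches arbitrarily small loss. The network found is the teacher if the program halts, and is close to a fixed network of rank two otherwise. Hence no algorithm, and no computable regulariser even if it depends on the data, predicts approximately which interpolator is selected. When the student is a single ReLU, we determine the step size at which undecidability begins. The limit of the training is exactly computable for all step sizes up to the reciprocal of the largest eigenvalue of the inputs' second-moment matrix, and for step sizes arbitrarily little above that value it is undecidable whether the limit is the teacher.
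\end{abstract}

\section{Introduction}

An overparameterised network can fit its training data in many ways, and how well it generalises depends on which of them the training algorithm selects. The study of implicit bias seeks a description of that selection in terms of the data. We ask whether such a description must exist.

\paragraph{Implicit bias for regression.}
For small initialisations, several models have exact answers. Diagonal linear networks minimise an $\ell_1$ norm \citep{W20}. One-hidden layer ReLU networks of sufficient width minimise the Euclidean norm of their parameters on orthogonal inputs \citep{BPF22}. \citet{CEL23} studied labels given by one teacher neuron whose angles with all the inputs are below $\pi/4$. They proved that gradient flow selects the teacher, which is an interpolator of minimal rank, and that this can differ from every interpolator of minimal norm. They asked what happens when the inputs are less correlated, so that bundles of aligned neurons may change their activation patterns during the training.

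\paragraph{Descriptions that depend on the data.}
\citet{VS21} proved that no non-trivial function of the parameters alone describes exactly the implicit bias for a single ReLU. They proposed two ways forward: approximate descriptions, and regularisers that depend on the dataset in some simple way. A third way is to describe the outcome by an algorithm. Greedy low-rank learning does that for matrix factorisation under certain assumptions \citep{LLL21}, and \citet{T26} recently gave an algorithm that computes the limit of vanishing initialisation for mildly overparameterised ReLU networks on orthogonal data. The weakest requirement common to all three approaches is that the outcome be approximately computable from the dataset.

\paragraph{Our contributions.}
We show that, for gradient descent, this requirement fails. We keep the architecture, the loss, the balanced initialisation and the single teacher neuron of \citet{CEL23}. We remove their restriction on the angles, and we train with a constant step size.

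\begin{itemize}[leftmargin=1.5em]
\item
We turn any counter machine into a dataset on which the training reaches arbitrarily small loss with high probability. It finds the {\bf teacher if the machine halts}, and a {\bf network of two distinct neurons otherwise}. The predictions in the two cases differ by an absolute constant (Theorem~\ref{th:bias}).

\item
We deduce that the {\bf implicit bias is uncomputable}, even approximately. No computable data-dependent regulariser describes it, and no computable bound says how small the initialisation must be for the limiting behaviour to appear (Corollary~\ref{cor:bias}).

\item
For a student that is a single ReLU, we prove a {\bf sharp threshold in the step size}, at half of the classical stability limit. Up to the threshold, the activation pattern changes finitely often and the limit is an exactly computable rational vector. Immediately above it, {\bf whether the teacher is learnt is undecidable} (Theorem~\ref{th:threshold}).
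\end{itemize}

The construction has two parts. The first is a set of points with label zero, on which a neuron simulates the machine in the ratios of weights that all decay exponentially. The second is a race for one point with a positive label. The first bundle of neurons to grow approaches the activation boundary of that point without reaching it. If the machine halts, the bundle is pushed across and goes on to learn the teacher. Otherwise a second bundle grows from the initialisation and fits the point instead. The smaller the initialisation, the longer the machine has to halt.

The appendix discusses further related work and contains all the proofs.

\section{Preliminaries}

\paragraph{Network and initialisation.}
Let $\sigma(u)=\max\{u,0\}$. A network of width $m$ with parameters $\theta=(a_j,w_j)_{j=1}^m$ computes
\[h_\theta(x)=\textstyle\sum_{j=1}^m a_j\,\sigma(w_j^\top x).\]
The balanced initialisation of scale $\lambda>0$ is $w_j^0=\lambda z_j$ and $a_j^0=s_j\|w_j^0\|$. In probabilistic statements, the $z_j$ are standard Gaussian vectors, the $s_j$ are uniform signs, and all are independent. By a \emph{plain neuron} we mean the model $x\mapsto\sigma(w^\top x)$, that is, width~$1$ with $a$ frozen at~$1$.

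\paragraph{Gradient descent.}
All labels are given by a teacher neuron: $y_i=\sigma({v^*}^\top x_i)$. We use the weighted loss
\[L(\theta)=\tfrac12\textstyle\sum_i\omega_i r_i^2,\qquad r_i=y_i-h_\theta(x_i),\]
with positive rational weights $\omega_i$, step size~$1$, the convention $\sigma'(0)=0$, and exact arithmetic. A prime denotes the value at the next step. Writing $u_i=\omega_i r_i$, we have
\begin{equation}\label{eq:gd}
a_j'=a_j+w_j^\top g_j,\qquad w_j'=w_j+a_jg_j,\qquad g_j=\textstyle\sum_i u_i\,\ind{w_j^\top x_i>0}\,x_i .
\end{equation}
Neuron $j$ is \emph{active} on $x_i$ if $p_{ij}:=w_j^\top x_i$ is positive.

The weights are only a convenience. The usual mean square loss on $n$ points with step size $\eta$ is the case $\omega_i=\eta/n$. Conversely, given $N$ weighted points and any rational $\eta>0$, put $n=4N$, write $n\omega_i/\eta$ as a sum of four rational squares, and replace $x_i$ by the four corresponding non-negative multiples of it. The iterates are unchanged.

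Let $H=\sum_i\omega_ix_ix_i^\top$. Its spectral norm $\|H\|$ is the \emph{normalised step size}: in the unweighted form, it is $\eta$ times the largest eigenvalue of $\frac1n\sum_ix_ix_i^\top$. The textbook choice is $\|H\|=1$, and the classical stability limit is $\|H\|=2$.

\paragraph{Basic observations.}
The following facts are used throughout.

\begin{proposition}\label{pr:basic}
\begin{enumerate}[(i)]
\item
If no neuron changes its activation on $x_i$ in a step, then $r_i'=r_i-\sum_kK_{ik}u_k$, where
\[K_{ik}=\textstyle\sum_{j\text{ active on }x_i\text{ and }x_k}\bigl(a_ja_j'\,x_i^\top x_k+p_{ij}p_{kj}\bigr).\]
For a plain neuron the term $p_{ij}p_{kj}$ is absent. If also $0\le\omega_iK_{ii}\le1$, then
\begin{equation}\label{eq:l1}
|r_i'|\le|r_i|-K_{ii}|u_i|+\textstyle\sum_{k\ne i}|K_{ik}u_k|.
\end{equation}
\item
Suppose $v_j'=v_j-a_j\sum_i\omega_if_i\chi_{ij}x_i$, where $\chi_{ij}\in\{0,1\}$ and $f_i=\sum_ja_j\chi_{ij}v_j^\top x_i$. Then
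\[\textstyle\sum_j\|v_j'\|^2\le\sum_j\|v_j\|^2-\bigl(2-\|H\|\sum_ja_j^2\bigr)\sum_i\omega_if_i^2.\]
\end{enumerate}
\end{proposition}

\section{Datasets and assumptions}\label{s:data}

A counter machine has finitely many states and finitely many counters with values in $\mathbb N$, all initially zero. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if not. Halting is undecidable \citep{M67}. Fix such a machine, a width $m\ge2$, and a rational $\rho\in(0,1/30]$.

\paragraph{The machine points.}
The first part of the dataset consists of points with label zero. Write $\Phi(c)=\frac12\sum_i\omega_i\sigma(c^\top x_i)^2$ for the loss of a plain neuron $c$ on them, and $\Pi_U$ for the projection onto a set $U$ of coordinates.

\begin{proposition}\label{pr:machine}
One can compute weighted rational points in some $\mathbb R^{D+1}$, a rational vector $\cin$ with positive entries, a rational vector $\ell$, a set $U$ of coordinates, and positive rationals $\kappa,b,\delta_0$ with $3/4\le\kappa<\kappa+b<1$, such that the following hold. Say that $c$ is \emph{loaded at level} $\xi\ge0$ if it equals $\xi\cin$ outside $U$ and $\tilde\xi\cin$ on $U$, where $(1-2b)\xi\le\tilde\xi\le\xi$.
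\begin{enumerate}[(i)]
\item $\|\sum_i\omega_ix_ix_i^\top\|\le1+3\rho$, and $\Phi(c)\ge\rho\|c\|^2/2$ for all $c$.
\item If $c$ is loaded, then $\nabla\Phi(c)=\kappa c+b\Pi_Uc$ and $\ell^\top c\le0$.
\item Let $c^0\ne0$ be loaded and $c^{t+1}=c^t-h_t\nabla\Phi(c^t)$, where $|h_t-1|\le\delta_0$ for all $t$ and $\sum_t(t+1)^{1/20}|h_{t+1}-h_t|\le\delta_0$. Then $\ell^\top c^t>0$ for some $t$ if and only if the machine halts.
\end{enumerate}
\end{proposition}

The tolerance to varying $h_t$ allows us to train the last layer, because the effective step size of a hidden neuron is $a^2$.

\paragraph{The dataset.}
The input space is $\mathbb R^3\oplus\mathbb R^{D+1}$. The first summand has basis $e_1,e_2,e_3$, and we call the component of a vector in the second summand its \emph{machine part}. For a small rational $\eps>0$, the teacher is
\[v^*=e_1+\eps e_2+e_3/10 .\]
The dataset consists of the machine points, placed in the second summand, and five further points.
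\begin{center}
\begin{tabular}{cllll}\toprule
$i$ & $x_i$ & $\omega_i$ & $y_i$ & role\\\midrule
1 & $e_1$ & $\eps$ & $1$ & grows the first bundle\\
2 & $e_2-\eps^2e_1$ & $\eps^{10}$ & $\eps-\eps^2$ & starts the machine\\
3 & $e_3+\eps^2(e_2-\eps e_1)$ & $\eps^5$ & $1/10$ & is the object of the race\\
4 & $(\eps^2+\eps^{12})e_1-e_2-\cin$ & $\eps^{12}$ & $0$ & loads the initial configuration\\
5 & $\ell-e_3$ & $\eps^{12}$ & $0$ & records halting\\\bottomrule
\end{tabular}
\end{center}
For small $\eps$ we have $\|H\|\le1+4\rho<1.14$.

Constants hidden in $O(\cdot)$ are computable from the machine, $m$ and $\rho$. They do not depend on $\eps$, $\lambda$ or the initialisation. The proofs require finitely many inequalities between such constants and powers of $\eps$, so a suitable $\eps$ is computable. Constants hidden in $O_z(\cdot)$ may depend also on $\eps$ and on the $z_j$ and $s_j$, and $o(1)$ refers to $\lambda\to0$ with everything else fixed.

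\paragraph{The initialisation.}
Let $\gamma(w)=\sum_{i=1}^3\omega_iy_i\ind{w^\top x_i>0}x_i$. As in \citet{CEL23}, we compare each neuron with a \emph{yardstick} that ignores the network outputs. It starts at $(s_j\|z_j\|,z_j)$ and follows \eqref{eq:gd} with $\gamma(w_j)$ in place of $g_j$. Define
\begin{align*}
J_1&=\{j\mid s_j=1,\ z_j^\top x_1>0\},\\
J_3&=\{j\mid s_j=1,\ z_j^\top x_1<0,\ \max\{z_j^\top x_2,z_j^\top x_3\}>0\},
\end{align*}
and let $J_0$ contain the remaining indices.

\begin{assumption}\label{ass}
(i) The machine part of each $z_j$ has squared norm at least $\sqrt\eps\,\|z_j\|^2$.
(ii) $J_1$ and $J_3$ are non-empty.
(iii) No yardstick is ever orthogonal to $x_1$, $x_2$ or $x_3$.
\end{assumption}

\begin{proposition}\label{pr:yard}
Assumption~\ref{ass} holds with probability greater than $1-3(7/8)^m$. Under it, from some time on, the set of $i\le3$ such that yardstick $j$ is active on $x_i$ equals $\{1\}$ for $j\in J_1$, equals $\{2,3\}$ for $j\in J_3$, and is empty for $j\in J_0$.
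\end{proposition}

Let $\mu=1+\eps$. For $j\in J_1$, the quantity $(a_j+e_1^\top w_j)/2$ of the yardstick is eventually $A_j\mu^t$ for some $A_j>0$. Put $A=(\sum_{j\in J_1}A_j^2)^{1/2}$. Let $\pi_j=A_j/A$ for $j\in J_1$ and $\pi_j=0$ otherwise. The map $E(a,w)=(\pi_ja,\pi_jw)_{j=1}^m$ sends a network of width~$1$ to an aligned network of width~$m$ that computes the same function, and it commutes with gradient descent.

\section{One neuron: loading, computing and fitting}\label{s:one}

Lemmas~\ref{l:load} and~\ref{l:run} hold both for a network of width~$1$ and for a plain neuron. In this section and its proofs we drop the index $j$, and write $w=(w_1,w_2,w_3,c)$ and $v=aw$.

Call a state \emph{loading} if
\[w_1>0,\qquad r_1\ge0,\qquad 0\le w_2\le\eps^2w_1,\qquad w_3=0,\qquad p_4>0,\]
the vector $c$ is loaded at a level at most $2\eps^{12}p_4$, and, when $a$ is trained, $|a-w_1|\le w_2$. Call it \emph{initial} if moreover $w_2\le\eps^2w_1/2$.

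From an initial state, the neuron first fits $x_1$. Meanwhile $x_4$ holds the machine at its starting configuration and slowly raises $w_2$. When $x_2$ becomes active, one step on it switches $x_4$ off.

\begin{lemma}\label{l:load}
From an initial state, the states are loading at all times before some finite time $t_0$. At time $t_0+1$, the vector $c$ is non-zero and loaded, $w_3=0$, and
\[a,w_1=1+O(\eps^2),\quad r_1=O(\eps^{11}),\quad r_2=\eps+O(\eps^2),\quad p_2\ge\eps^{11}/2,\quad \|c\|=O(\eps^{14}).\]
\end{lemma}

The machine now runs, while the neuron slowly fits $x_2$ and so approaches the boundary of $x_3$.

\begin{lemma}\label{l:run}
Consider the training from an initial state. The neuron is always active on $x_1$.
\begin{enumerate}[(i)]
\item
If the machine does not halt, then $v^t\to e_1+\eps e_2$, and at all times $t>t_0$ we have
\begin{gather*}
a=1+O(\eps),\qquad w=e_1+O(\eps),\qquad w_3=0,\qquad \|c\|=O(\eps^{14})(1-\rho/8)^{t-t_0},\\
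|u_1|\le u_2,\qquad r_2'=r_2-(1+O(\eps))u_2,\qquad p_2\ge\eps^{11}/2,\qquad p_3=-(1+O(\eps))\eps^2r_2<0.
\end{gather*}
\item
If the machine halts, then $v^t\to v^*$ and the parameters stay bounded.
\end{enumerate}
\end{lemma}

The relevant orbits for vanishing initialisation are those that emanate from the origin. In discrete time they form a one-parameter family.

\begin{lemma}\label{l:orbit}
For every $A>0$ there is an orbit $(\vartheta^t)_{t\in\mathbb Z}$ of gradient descent at width~$1$ such that $\vartheta^t=A\mu^t(1,e_1)+O_z(\mu^{3t})$ as $t\to-\infty$, and $\vartheta^t$ is initial for all sufficiently negative $t$. All but countably many $A$ are \emph{regular}, meaning that $p_1$, $p_2$ and $p_3$ never vanish along this orbit.
\end{lemma}

\section{First phase: one bundle}

In this section and the next, Assumption~\ref{ass} holds, the number $A$ from Section~\ref{s:data} is regular, and $\lambda=\mu^{-k}$ for a sufficiently large integer $k$. The neurons in $J_1$ then form a bundle that follows the orbit of Lemma~\ref{l:orbit}.

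\begin{lemma}\label{l:first}
\begin{enumerate}[(i)]
\item For each fixed $t^*\in\mathbb Z$, we have $\|\theta^t-E\vartheta^{t-k}\|=O_z(\lambda^{1/2})$ for all $0\le t\le k+t^*$.
\item There is a computable $\nu>0$, independent of $\eps$ and of the initialisation, such that if the machine does not halt then $\|\theta^t-E\vartheta^{t-k}\|\le\lambda^{1/4}$ for all $0\le t\le T:=k+\lfloor\nu\ln(1/\lambda)\rfloor$.
\end{enumerate}
\end{lemma}

\section{Second phase: growth of another bundle}

If the machine halts, the first phase already brings the loss below any fixed tolerance. If it does not, the small differences among the neurons eventually corrupt the simulation. By that time the machine parts are too small to push any neuron of $J_1$ across the boundary of $x_3$, and the neurons in $J_3$ win the race.

\begin{lemma}\label{l:second}
Suppose the machine does not halt, and let $T'=T+\lceil30\eps^{-5}\ln(1/\lambda)\rceil$. Then $L(\theta^{T'})=o(1)$, and for all $t\in[T,T']$ and $\|x\|\le1$ we have
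\[h_{\theta^t}(x)=\sigma(e_1^\top x)+(1/10-r_3^t)\,\sigma(e_3^\top x)+O(\eps).\]
\end{lemma}

\section{Implicit bias of gradient descent}

We train until the loss falls below a tolerance $\tau$, and let first $\lambda$ and then $\tau$ tend to zero. The dataset depends on neither of them.

\begin{theorem}\label{th:bias}
Given a counter machine, a width $m\ge2$ and a rational $\rho\in(0,1/30]$, one can compute constants $\tau_0,C>0$ and a rational dataset, labelled by a teacher neuron $v^*$ and with $\|H\|\le1+4\rho$, such that the following holds.

For every $\tau\in(0,\tau_0]$ and all sufficiently small $\lambda$, with probability at least $1-3(7/8)^m$, gradient descent on both layers reaches loss at most $\tau$, and the first iterate $\theta$ at which it does so satisfies, for all $\|x\|\le1$:
\begin{enumerate}[(i)]
\item if the machine halts, then $|h_\theta(x)-\sigma({v^*}^\top x)|\le C\sqrt\tau$, and the matrix of hidden weights is within $C\sqrt\tau$ of a matrix of rank~$1$;
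\item if the machine does not halt, then $|h_\theta(x)-\sigma(e_1^\top x)-\sigma(e_3^\top x)/10|\le1/100$.
\end{enumerate}
\end{theorem}

At the test input $x^\circ=e_3-e_1/10$, the teacher outputs $0$ and the two-neuron network outputs $1/10$. Call a number \emph{accurate} for a dataset if, for all sufficiently small $\tau$ and then all sufficiently small $\lambda$, it is within $1/50$ of $h_\theta(x^\circ)$ with probability greater than $1/2$.

\begin{corollary}\label{cor:bias}
Fix $m\ge50$ and $\rho$, and consider the datasets of Theorem~\ref{th:bias}. Each of them has an accurate number, but the following hold.
\begin{enumerate}[(i)]
\item No algorithm computes an accurate number from the dataset.
\item There is no computable real function $R$ of the dataset and the parameters such that all minimisers of $R$ over $\{\theta\mid L(\theta)=0,\ \|\theta\|\le10\}$ have accurate outputs at $x^\circ$.
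\item No computable positive threshold on $\lambda$, depending on the dataset and on $\tau$, can replace ``sufficiently small'' in Theorem~\ref{th:bias}.
\end{enumerate}
\end{corollary}

For comparison, in the correlated setting of \citet{CEL23}, the selected predictor is the solution of a linear system and their analysis holds below an explicit threshold on $\lambda$.

\section{The step size threshold}

For a plain neuron, the loss is a smooth convex function minus a convex function, so it is non-increasing under gradient descent whenever $\|H\|\le2$. That stable range splits into two halves with different computability.

\begin{theorem}\label{th:threshold}
Consider gradient descent for a plain neuron, on a rational dataset labelled by a teacher neuron and from a rational initial point.
\begin{enumerate}[(i)]
\item If $\|H\|\le1$, then the activation pattern changes only finitely often, and the iterates converge to a rational vector. One algorithm computes this vector exactly for all such instances.
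\item For every $\delta>0$, it is undecidable whether the iterates converge to the teacher, given an instance with $\|H\|\le1+\delta$. This holds for the initial point $\lambda e_1$ with any fixed rational $\lambda\in(0,1]$, and under the promise that the iterates converge either to the teacher or to a point at distance $1/10$ from it.
\end{enumerate}
\end{theorem}

The reason for part~(i) is that, when $\|H\|\le1$, the update map near the limit is the gradient of a convex homogeneous function. The direction of approach then converges, and the transverse component obeys a recursion of the same kind in one dimension fewer.

\section{Conclusion}

For gradient descent on shallow ReLU networks, the question whether the training selects the interpolator of minimal rank is as hard as the halting problem, even when that interpolator is one neuron. Any effective theory of implicit bias for this algorithm must therefore restrict the data or the step size.

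Our results concern the worst case and exact arithmetic. The datasets are ill-conditioned and use exact linear relations among the inputs, and we do not claim that they tolerate perturbation. Theorem~\ref{th:bias} describes the first iterate that meets a loss tolerance; we have not analysed infinite time at a fixed $\lambda$. Nor do the results apply to gradient flow. Theorem~\ref{th:threshold}~(i) suggests that small steps behave differently, and it would be interesting to know whether the limit of vanishing initialisation is computable for wide networks at such step sizes.

\appendix

\section{Related work}

\paragraph{Negative results on training and implicit bias.}
\citet{RC20} ruled out norms as regularisers for matrix factorisation, and \citet{VS21} ruled out exact data-independent regularisers for a ReLU. \citet{YS20} showed that gradient methods can fail to learn a neuron, and \citet{BF25} showed that early alignment can prevent interpolation. These results leave open the possibility of an algorithm that predicts the outcome.

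\paragraph{Computation by dynamical systems.}
Piecewise linear maps and recurrent networks can simulate Turing machines, by storing the memory in real numbers \citep{KCG94,SS95}. We borrow that idea. The additional constraints here are that the map must be a stable gradient step for a square loss with realisable labels, and that the computation must start by itself from a random initialisation. \citet{CRW19} simulated polynomial-space computations by online gradient descent, using the order in which examples are presented. \citet{AS20} emulated polynomial-time learning algorithms using specially designed networks and initialisations. \citet{F21} determined the complexity of finding approximate stationary points on a box. \citet{CAH22} proved that certain optimal networks cannot be computed from inexactly given data, whereas our data are exact and a global minimum is easy to find. We know of no earlier undecidability result for full-batch gradient descent on a fixed standard architecture.

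\paragraph{Tools.}
The linearised early dynamics goes back to \citet{MBG18}, and limit trajectories that emanate from the origin were used by \citet{LLL21}. The function $\Gamma$ in the proof of Lemma~\ref{l:orbit} is a classical construction of \citet{P90}. The proof of Theorem~\ref{th:threshold}~(i) uses a discrete version of the distance inequality of \citet{VS21}, and the ascent inequality of the generalised power method \citep{J10}.

\section{Proof for the preliminaries}

\begin{proof}[Proof of Proposition~\ref{pr:basic}]
For (i), by \eqref{eq:gd} we have $a_j'p_{ij}'-a_jp_{ij}=a_ja_j'\,x_i^\top g_j+p_{ij}\,w_j^\top g_j$. Sum this over the neurons active on $x_i$.

For (ii), we have $\sum_jv_j^\top(v_j'-v_j)=-\sum_i\omega_if_i^2$ and $\|v_j'-v_j\|^2\le a_j^2\|H\|\sum_i\omega_if_i^2$.
\end{proof}

In the inductions below, we compute the next residuals as if the activations on $x_1,x_2,x_3$ were unchanged, and then verify from the resulting bounds that they are.

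\section{Proofs for the datasets and assumptions}

\begin{proof}[Proof of Proposition~\ref{pr:machine}]
\emph{Normal form.}
We may assume that the start state is not the halting state and that every transition changes the state. We may also assume that all counters are $O((t+1)^{1/20})$ at time $t$. To arrange that, keep the number $N$ of simulated instructions in a new counter, and after each instruction run twenty nested empty loops of length $N$.

Introduce registers $n_1,\dots,n_D$: the counters, one register for each state, and one for each transition. Initially the counters and the register of the start state are $0$, and the other registers are $1$. Replace each transition from $q$ to $q'$ by two rules.
\begin{itemize}[leftmargin=1.5em]
\item The first rule is enabled if the register of $q$ is zero, all transition registers are non-zero, and the counter test of the transition (if any) succeeds. It decrements the registers of the transition and of $q'$, and the counter if the transition decrements it.
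\item The second rule is enabled if the register of the transition is zero. It increments the registers of the transition and of $q$, and the counter if the transition increments it.
\end{itemize}
Exactly one rule is enabled at each step until the register of the halting state becomes zero, and that happens if and only if the machine halts.

We encode $n_k$ by $c_k/c_0\approx\beta^{n_k}$, for a small $\beta$. For an incrementing rule $R$, let $U_R$ be the set of registers it increments. For a decrementing rule, let $U_R$ be the complement in $\{0,\dots,D\}$ of the set of registers it decrements. In both cases, multiplying the coordinates in $U_R$ by $\beta$ executes the rule.

\emph{Tests.}
Let $\delta=1/(8D)$. Say that $c$ \emph{represents} a configuration if its entries are positive and $|c_k/c_0-\ind{n_k=0}|\le\delta$ for all $k\ge1$. If a rule $R$ requires the registers in $Z$ to be zero and those in $N$ to be non-zero, define $\ell_R$ by
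\[\ell_R^\top c=4c_0-8\textstyle\sum_{k\in Z}(c_0-c_k)-8\sum_{k\in N}c_k.\]
If $c$ represents a configuration, then $\ell_R^\top c\ge3c_0$ when $R$ is enabled, and $\ell_R^\top c\le-3c_0$ otherwise. In particular $|\ell_R^\top c|>c_k$ for all $k$. Define $\ell$ in the same way from the test that the halting register is zero.

\emph{Points.}
Let $f_0,\dots,f_D$ be the standard basis. For each rule $R$ and each $k\in U_R$, include the points $\ell_R+f_k$ and $\ell_R-f_k$ with weight $b/2$, and $-\ell_R$ with weight $b$. They act as an exact switch, because
\begin{equation}\label{eq:switch}
\tfrac12\sigma(s+c_k)^2+\tfrac12\sigma(s-c_k)^2+\sigma(-s)^2=s^2+\ind{s>0}\,c_k^2\qquad\text{whenever }|s|>|c_k|.
\end{equation}
It remains to cancel the terms $s^2$. Put
\[\beta_*=\delta/4,\qquad\kappa=1-b/(1-\beta_*),\qquad B=(\kappa-1+2\rho)I-b\textstyle\sum_R|U_R|\,\ell_R\ell_R^\top.\]
Choose a rational $b\le\delta/12$ so small that $\kappa\ge3/4$, that $\rho I\preceq B\preceq2\rho I$, and that the points above contribute at most $\rho I$ to $\sum_i\omega_ix_ix_i^\top$. By Gaussian elimination, write $B=\sum\omega\,yy^\top$ with rational vectors $y$ and positive rational weights $\omega$. Include both $y$ and $-y$ with weight $\omega$, which contributes $c^\top Bc/2$ to $\Phi$. Finally include each $f_k$ with weight $1-2\rho$.

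Part (i) follows, since $(1-2\rho)+4\rho+\rho=1+3\rho$. By \eqref{eq:switch}, if $c$ represents a configuration whose only enabled rule is $R$, then
\begin{equation}\label{eq:leak}
\nabla\Phi(c)=\kappa c+b\,\Pi_{U_R}c.
\end{equation}
Let $\cin_0=1$ and $\cin_k=\beta_*^{n_k}$ for the initial configuration, and let $U$ be the set $U_R$ of the first rule. For a non-zero loaded vector, each $\ln(c_k/c_0)$ is within $3b\le\delta/4$ of $n_k\ln\beta_*$. Such a vector therefore represents the initial configuration, which gives (ii).

\emph{Simulation.}
Put $\beta(h)=(1-h\kappa-hb)/(1-h\kappa)$, so that $\beta(1)=\beta_*$. For small $\delta_0$ and $|h-1|\le\delta_0$, the numerator and the denominator are positive, $\beta(h)\le\delta/2$, and $\ln\beta$ is $O(1)$-Lipschitz. Let $n^t$ be the configuration after $t$ rules, and define
\[d_k^t=\ln(c_k^t/c_0^t)-n_k^t\ln\beta(h_t).\]
If $c^t$ represents $n^t$, then by \eqref{eq:leak} the vector $c^{t+1}$ is positive and
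\[d_k^{t+1}=d_k^t+n_k^{t+1}\bigl(\ln\beta(h_t)-\ln\beta(h_{t+1})\bigr).\]
By the bound on the counters and the hypothesis of (iii), we get $|d_k^{t+1}|\le\delta/4+O(\delta_0)\le\delta/2$ for small $\delta_0$. Hence $c^{t+1}$ represents $n^{t+1}$. This induction continues until the halting register is zero, or forever, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:yard}]
The set $J_1$ is empty with probability $(3/4)^m$. Since $x_1^\top x_3<0$, the set $J_3$ is empty with probability at most $(7/8)^m$. For small $\eps$, condition~(i) fails with probability at most $(7/8)^m$. For each fixed activation pattern, the yardstick step is an invertible linear map of $(a,w)$, because $\|\gamma\|<1$. So condition~(iii) fails only on countably many sets of the form $\{\alpha\|z_j\|+l^\top z_j=0\}$ with $(\alpha,l)\ne0$, and these are null.

Consider one yardstick $(a,w)$. Since $w^\top\gamma(w)\ge0$, the weight $a$ is non-decreasing.

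Suppose $a>0$. If the yardstick is active on $x_1$, then
\begin{equation}\label{eq:signs}
x_1^\top\gamma=\eps+O(\eps^8),\qquad x_2^\top\gamma=-\eps^3+O(\eps^7),\qquad x_3^\top\gamma=-\eps^4+O(\eps^5).
\end{equation}
It therefore stays active on $x_1$, and is eventually inactive on $x_2$ and $x_3$ for good. If it is inactive on $x_1$ but active on $x_2$ or $x_3$, then $x_1^\top\gamma<0$, $x_2^\top\gamma>0$ and $x_3^\top\gamma>0$, so its pattern eventually becomes $\{2,3\}$. Otherwise it never moves.

Suppose $a^0<0$, and normalise $\|z_j\|=1$. By the Cauchy--Schwarz inequality, $\|\gamma\|^2\le2\eps\,\gamma^\top v^*$. While $a<0$, put
\[S_t=\textstyle\sum_{t'<t}|a^{t'}|\,\gamma(w^{t'})^\top v^*=(z_j-w^t)^\top v^*.\]
Then $S_t\le2(1+\|w^t\|)$ and $\|w^t\|^2\le1+2\eps S_t$, so $S_t\le5$. Each step decreases $a^2-\|w\|^2$ by at most $a^2\|\gamma\|^2$, and the machine part of $w$ is constant. Hence $a^2\ge\sqrt\eps-10\eps$. As $a$ moves by $O(\eps)$ per step, it stays negative and bounded away from zero. Each step with $\gamma\ne0$ thus adds at least a fixed positive amount to $S_t$, so eventually $\gamma=0$.
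\end{proof}

\section{Proofs for one neuron}

We use two identities. The second holds when the neuron is active on $x_1$ and $x_2$.
\begin{equation}\label{eq:ids}
p_4=\eps^{12}p_1-p_2-{\cin}^\top c,\qquad\qquad ap_3=aw_3-\eps^2\bigl(r_2-(\eps-\eps^2)r_1\bigr).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:load}]
In a loading state, the neuron is active on $x_1,x_4$ and inactive on $x_2,x_3,x_5$. Also $h:=a^2\le1+O(\eps^2)$ and $p_4\le2\eps^2w_1$. Put $\psi=\eps^{12}p_4$. By Proposition~\ref{pr:machine}~(ii),
\begin{gather*}
w_1'=w_1+\eps r_1a-(\eps^2+\eps^{12})h\psi,\qquad w_2'=w_2+h\psi,\qquad w_3'=0,\\
\xi'=(1-h\kappa)\xi+h\psi,\qquad\tilde\xi'=(1-h\kappa-hb)\tilde\xi+h\psi.
\end{gather*}
We check that all the conditions are preserved, except possibly $w_2\le\eps^2w_1$.
\begin{itemize}[leftmargin=1.5em]
\item The contributions of $x_1$ and of the machine points to $p_4'-p_4$ are non-negative, so $p_4'\ge(1-O(\eps^{12})h)p_4\ge(1-h/4)p_4>0$.
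\item From $\xi\le2\psi$ and $\kappa\ge3/4$ we get $\xi'\le(2-h/2)\psi\le2\psi'$. Moreover $\xi'>0$, and
\[0\le\xi'-\tilde\xi'=(1-h\kappa)(\xi-\tilde\xi)+hb\tilde\xi\le2b\xi'.\]
\item If $a$ is trained, then $a'=a+\eps r_1w_1-O(\eps^2)h\psi$. Hence $|a'-w_1'|\le|a-w_1|+O(\eps^2)h\psi\le w_2'$.
\item Clearly $w_1'>0$. The points with label zero can only decrease $a$ and $w_1$. So $r_1'=(1-\eps K_{11})r_1+d$, where $h/2\le K_{11}\le3$ and $0\le d=O(\eps^{16}h)$.
\end{itemize}

While $r_1>\eps^{11}$, the coordinate $w_1$ increases and $r_1'\le(1-\eps h/3)r_1$. The sum of $h$ over these steps is thus $O(\eps^{-1}\ln(1/\eps))$, and over them the ratio $w_2/w_1$ increases by $O(\eps^{13}\ln(1/\eps))$. So the state is still loading when $r_1\le\eps^{11}$, and this bound then persists.

From then on $a,w_1=1+O(\eps^2)$. By \eqref{eq:ids}, loading states have $p_4\ge\eps^{12}w_1/2$, so $w_2$ increases by at least a fixed amount per step. Hence there is a first time $t_0$ at which $p_2>0$.

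At that time $p_2=O(\eps^{14})$, $p_3<0$, and all the other conditions hold. The next step is therefore as above, with the additional force $u_2x_2$, where $u_2=\eps^{11}+O(\eps^{12})$. This force does not affect $c$. Since $u_1\le\eps^{12}$, the step increases $p_2$ by $\eps^{11}+O(\eps^{12})$. The stated bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:run}]
Suppose the neuron is inactive on $x_4$, $w_3\ge0$, and $a\in[0.9,1.1]$. Then $u_5=O(\eps^{12}\|c\|)$, and Propositions~\ref{pr:basic}~(ii) and~\ref{pr:machine}~(i) give
\begin{equation}\label{eq:contract}
\|c'\|\le\bigl(\sqrt{1-\rho/2}+O(\eps^{12})\bigr)\|c\|\le(1-\rho/8)\|c\|.
\end{equation}
The machine points and $x_5$ are orthogonal to $x_1$ and $x_2$. They therefore change $r_1$ and $r_2$ by $O(\|c\|^2)$ per step, and $r_3$ by $O(\|c\|)$.

\emph{Before $x_3$ is active.}
We show by induction that, from time $t_0+1$ up to the first activation of $x_3$ (if any),
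\[|u_1|\le u_2,\quad\|c\|^2\le\eps u_2,\quad p_2\ge\eps^{11}/2,\quad w_3\ge0,\quad a=1+O(\eps),\quad w=e_1+O(\eps).\]
These hold at time $t_0+1$ by Lemma~\ref{l:load}. Together with $\|c\|=O(\eps^{14})$, they give $p_4<0$ by \eqref{eq:ids}. They also give $K_{11}\in[0.9,3]$, $K_{22}=1+O(\eps)$ and $K_{12}=O(\eps)$. Therefore
\[r_2'=r_2-(1+O(\eps))u_2,\qquad|u_1'|\le(1-0.9\eps+O(\eps^2))u_2\le u_2'.\]
The bound on $\|c\|^2$ persists by \eqref{eq:contract}. Next, $p_2$ increases, because $x_2^\top g=u_2\|x_2\|^2-\eps^2u_1>0$. Only $x_5$ moves $w_3$, and it moves it upwards, by $O(\eps^{26})$ in total. Finally, the sum of $u_2$ over all these steps is at most $2\eps$, so $a$ and $w$ move by $O(\eps)$ in total. This closes the induction.

We have $|a'-a|=O(u_2)$ and $u_2^t=O(\eps^{11})(1-\eps^{10}/2)^{t-t_0}$. Hence $h_t=(a^t)^2$ satisfies $h_t=1+O(\eps)$ and
\[\textstyle\sum_{t>t_0}(t-t_0)^{1/20}|h_{t+1}-h_t|=O(\eps^{11}\cdot\eps^{-10\cdot21/20})=O(\eps^{1/2}).\]
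Until $x_5$ first becomes active, $w_3=0$, so $p_5=\ell^\top c$, and $p_3=-(1+O(\eps))\eps^2r_2<0$ by \eqref{eq:ids}. During that period $c'=c-h_t\nabla\Phi(c)$. By Proposition~\ref{pr:machine}~(iii), the point $x_5$ becomes active if and only if the machine halts. This proves (i).

Suppose the machine halts. Then $w_3$ becomes positive and does not decrease, while $r_2$ decays geometrically. By \eqref{eq:ids}, the point $x_3$ becomes active. At that moment $r_1,r_2,p_3=O(\eps^{24})$ and $p_2=\eps+O(\eps^2)$.

\emph{After $x_3$ is active.}
We show by induction that from this moment
\[a,p_1\in[0.9,1.1],\quad p_2\in[\eps/2,3\eps/2],\quad p_3\in(0,0.15],\quad w_3\ge0,\quad|u_1|\le\eps^5.\]
These bounds imply that $x_4$ is inactive, that \eqref{eq:contract} holds, and that
\[K_{11},K_{22},K_{33}\ge0.8,\qquad|K_{13}|\le0.17,\qquad|K_{12}|\le1.7\eps,\qquad|K_{23}|\le0.23\eps.\]
Let $V_i$ be the sum of $|u_i|$ over the steps so far. Summing \eqref{eq:l1} gives, up to additive terms $O(\eps^{14})$,
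\[0.8V_1\le1.7\eps V_2+0.17V_3,\quad0.8V_2\le1.7\eps V_1+0.23\eps V_3,\quad0.8V_3\le0.1+0.17V_1+0.23\eps V_2.\]
Hence $V_3\le0.132$, $V_1\le0.029$ and $V_2\le0.11\eps$. So $a$ and $p_1$ have moved by at most $0.06$, $p_2$ by at most $0.13\eps$, and $p_3$ by at most $0.146$.

The bound $|u_1|\le\eps^5$ persists by \eqref{eq:l1}, as $|u_2|,|u_3|\le\eps^5$. If $p_3\le0.05$, then $u_3\ge0.04\eps^5$, whereas the other points contribute $O(\eps^8)$ to $x_3^\top g$. In that case both $p_3$ and $w_3$ increase. Otherwise both exceed $0.04$ and change by $O(\eps^5)$. This closes the induction.

The sums $V_i$ are bounded, so $r_1,r_2,r_3\to0$. Also $c\to0$. Since $x_1,x_2,x_3$ span the first summand, $v^t\to v^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:orbit}]
On loading states, the update is a fixed polynomial map $F$ of $(a,w)$ with only linear and cubic terms. Its linear part is symmetric, has norm $\mu$, and has the eigenvector $(1,e_1)$ with eigenvalue $\mu$. Put
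\[\Gamma_k(s)=F^k\bigl(\mu^{-k}s\,(1,e_1)\bigr).\]
For $s$ in a small complex disc, the $t$th iterate has norm at most $2|s|\mu^{t-k}$. The product of the Lipschitz constants along it is thus $O_z(\mu^k)$, and so $\|\Gamma_{k+1}(s)-\Gamma_k(s)\|=O_z(|s|^3\mu^{-2k})$. The limit $\Gamma$ is holomorphic, with $\Gamma(s)=s(1,e_1)+O_z(s^3)$ and $\Gamma(\mu s)=F(\Gamma(s))$. The last equation extends $\Gamma$ to an entire function.

For small $s>0$, the state $\mu^{-k}s(1,e_1)$ is initial, so $\Gamma_k(s)$ is loading by Lemma~\ref{l:load}. The non-strict conditions pass to the limit. The strict ones, and $w_2\le\eps^2w_1/2$, follow from the expansion of $\Gamma$. So $\Gamma(s)$ is initial. Define $\vartheta^t=\Gamma(A\mu^t)$ for very negative $t$, and continue by gradient descent.

We have $p_1>0$ throughout, and $p_2,p_3<0$ for very negative $t$. Each later step applies one of finitely many polynomial maps, determined by an activation pattern that contains $x_1$. Hence each later value of $p_2$ or $p_3$ is the value at $A$ of one of countably many entire functions. It suffices to show that none of these vanishes identically.

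The derivative at zero of such a function is obtained by applying to a positive multiple of $(1,e_1)$ a sequence of maps $(a,w)\mapsto(a+w^\top\gamma,\,w+a\gamma)$. Here each $\gamma$ equals $\eps e_1+O(\eps^5)$ and satisfies \eqref{eq:signs}. These vectors and $e_1$ have pairwise positive inner products, so $a$ stays positive. By \eqref{eq:signs}, $w^\top x_2$ and $w^\top x_3$ stay negative. The derivative is therefore negative.
\end{proof}

\section{Proofs for the first phase}

Write $\theta_j=(a_j,w_j)$ and let $c_j$ be the machine part of $w_j$. The update \eqref{eq:gd} is the sum of the yardstick update and a remainder $N(\theta)=O(\|\theta\|^3)$. The remainder is discontinuous, but it is Lipschitz at aligned networks.

\begin{claim}\label{cl:lip}
If $\bar\theta=E(a,w)$ and $\Delta=\|\theta-\bar\theta\|$, then $\|N(\theta)-N(\bar\theta)\|=O\bigl((\|\bar\theta\|+\Delta)^2\Delta\bigr)$.
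\end{claim}

\begin{proof}
The only discontinuous terms of $N$ are multiples of $a_jh_\theta(x_i)\ind{w_j^\top x_i>0}$. It therefore suffices to bound $\bar a_jh_{\bar\theta}(x_i)$ when the indicators for $\theta$ and $\bar\theta$ differ. In that case $|\bar w_j^\top x_i|\le\|x_i\|\Delta$, and $\bar a_jh_{\bar\theta}(x_i)=a^2\sigma(\bar w_j^\top x_i)$.
\end{proof}

By Assumption~\ref{ass}~(iii), on any fixed time interval $\theta^t$ equals $\lambda$ times the yardsticks plus $O_z(\lambda^3)$. For $j\in J_3$, put $q_j=w_j^\top x_3/\|x_3\|$. If $g_j=ux_3+\tilde g$, then
\begin{equation}\label{eq:pm}
a_j'\pm q_j'=(1\pm u\|x_3\|)(a_j\pm q_j)+O(\|\tilde g\|\,\|\theta_j\|).
\end{equation}
The yardsticks in $J_3$ eventually follow the constant vector $\gamma=\eps^5x_3/10+O(\eps^{11})$, and so align with $(\|\gamma\|,\gamma)$. We can thus fix a time $t_1$, after the patterns of Proposition~\ref{pr:yard} have settled, at which every $j\in J_3$ satisfies
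\begin{equation}\label{eq:cone}
w_j\text{ is a positive multiple of }x_3+O(\eps^5),\qquad a_j=(1+O(\eps^5))q_j.
\end{equation}

\begin{claim}\label{cl:cone}
Suppose that from time $t_1$ on, $\|\theta\|=O(1)$, and $h_\theta$ is $O(\eps^{10})$ on $x_3$ and on the machine points. For as long as this holds, every $j\in J_3$ satisfies \eqref{eq:cone}, and $a_j+q_j$ grows by a factor $1+\eps^5/10+O(\eps^{10})$ per step.
\end{claim}

\begin{proof}
Under \eqref{eq:cone}, the neuron is active on $x_3$ and inactive on $x_1$, so $g_j=\eps^5x_3/10+O(\eps^{10})$. The first condition in \eqref{eq:cone} defines a convex cone, which we may take to contain $g_j$, so it is preserved. The rest follows from \eqref{eq:pm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:first}]
Let $s_t=\lambda A\mu^t$ and $\Delta_t=\|\theta^t-E\vartheta^{t-k}\|$. We first show that there are constants $M$ and $s_*>0$, independent of $\lambda$, with the following property. For all $t\ge t_1$ with $s_t\le s_*$, we have $\Delta_t\le M\lambda\mu^{t/2}$, the neurons in $J_1$ have pattern $\{1\}$ on $x_1,x_2,x_3$, and the others are inactive on $x_1$. We argue by induction on $t$.

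Split the error into its component along the directions $(1,e_1)$ of the neurons in $J_1$, and the orthogonal complement. Under the stated patterns, the yardstick update multiplies the first component by $\mu$, and the norm of the second by at most $1+O(\eps^5)\le\sqrt\mu$. At time $t_1$, the first component is $O_z(\lambda^3)$ by the definition of the $A_j$, and the second is at most $M_0\lambda$ for some constant $M_0$. By Claim~\ref{cl:lip},
\begin{align*}
\Delta_t&\le M_0\lambda\mu^{t/2}+O_z(\lambda^3\mu^t)+O_z(1)\textstyle\sum_{t'<t}\mu^{t-t'}(s_{t'}^2+\Delta_{t'}^2)\Delta_{t'}\\
&\le\bigl(M_0+O_z(s_*^2)M+o(1)\bigr)\lambda\mu^{t/2}.
\end{align*}
This preserves the bound if $M=2M_0+1$ and $s_*$ is small.

It remains to check the patterns. On any fixed time interval they agree with those of the yardsticks. For $j\in J_1$, we have $\theta_j/s_t=\pi_j(1,e_1)+O_z(s_*^2+\mu^{-t/2})$, which gives the pattern at later times. For $j\in J_3$, use Claim~\ref{cl:cone}. A neuron in $J_0$ is strictly inactive on $x_1,x_2,x_3$ at time $t_1$, and moves by at most $O_z(\sum_ts_t^2)=O_z(s_*^2)$ times its norm. So it stays inactive, with norm $O_z(\lambda)$.

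This covers all times up to $k-O_z(1)$, with error $O_z(\lambda^{1/2})$. Afterwards, Claim~\ref{cl:lip} gives $\Delta_{t+1}\le C_1\Delta_t$ with $2\le C_1=O(1)$, provided that $\Delta_t\le1$ and the neurons in $J_1$ have the same pattern on $x_1,x_2,x_3$ as $\vartheta^{t-k}$. Since $A$ is regular, this holds for any fixed number of further steps, which proves (i).

For (ii), take a positive rational $\nu\le1/(5\ln C_1)$. Up to time $T$, Lemma~\ref{l:run}~(i) shows that $|p_1|,|p_2|,|p_3|\ge\lambda^{O(\eps^{10})}$ along the remaining part of the orbit. The error is $O_z(\lambda^{1/2-1/5})\le\lambda^{1/4}$, which is much smaller, so the patterns continue to agree.
\end{proof}

\section{Proof for the second phase}

\begin{proof}[Proof of Lemma~\ref{l:second}]
Put $\zeta=\lambda^{\eps^4/20}$. An error of $O_z(\zeta)$ per step sums to $o(1)$ over $[T,T']$.

\emph{The state at time $T$.}
By Lemmas~\ref{l:load}, \ref{l:run}~(i) and~\ref{l:first}~(ii), Claim~\ref{cl:cone} applies up to time $T\ge\eps^{-1}\ln(1/\lambda)$. So each $j\in J_3$ satisfies \eqref{eq:cone} at time $T$. The neurons in $J_0$ have norm $O_z(\lambda)$ up to time $k+O_z(1)$, and after that $\|g_j\|=O(\eps^5)$. Thus at time $T$,
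\begin{equation}\label{eq:sizes}
a_j+q_j\ge\lambda^{1-\eps^4/11}\quad(j\in J_3),\qquad\qquad\|\theta_j\|\le\lambda^{1-O(\eps^5)}\quad(j\in J_0).
\end{equation}
Also $r_1,r_2=o(1)$, $r_3=1/10+o(1)$, and $r_2-|r_1|\ge\lambda^{O(\eps^{10})}$. Define $Q\ge0$ by
\[Q^2=\textstyle\sum_{j\in J_1\cup J_3}\|c_j\|^2+\sum_{j\in J_1}(e_3^\top w_j)^2.\]
At time $T$ we have $Q=O_z(\lambda^{\nu\rho/8}+\lambda^{1/4})=o(\zeta)$.

\emph{Inductive hypotheses.}
We show that throughout $[T,T']$:
\begin{enumerate}[(a)]
\item each $j\in J_1$ is active on $x_1,x_2$, is inactive on $x_3,x_4$, and has $\|\theta_j-\theta_j^T\|\le\pi_j\eps/10$;
\item each $j\in J_3$ is active on $x_2,x_3$, is inactive on $x_1,x_4,x_5$, and has $|a_j-q_j|\le\eps q_j$; the component of $w_j$ orthogonal to $x_3$ has norm at most $\eps^2q_j/3$; and $\sum_{j\in J_3}a_j^2\le1/5$;
\item each $j\in J_0$ has $\|\theta_j\|\le\zeta$.
\end{enumerate}
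Assume that these hold up to the current step. From now on, $r_i$, $u_i$ and $K_{ik}$ refer to the subnetwork $J_1\cup J_3$. By (c), the true residuals differ from these by $O(\zeta^2)$.

\emph{The points with label zero are negligible.}
The subnetwork is inactive on $x_4$. The coordinates that occur in $Q$ are moved only by the machine points and $x_5$, and they are the only coordinates of the hidden neurons that affect the subnetwork's outputs on those points. Since $\|H\|\sum_ja_j^2\le1.14\cdot1.3<2$, Proposition~\ref{pr:basic}~(ii) gives $Q'\le Q+O(\zeta^2)$. Hence $Q\le\zeta$, and every point with label zero has residual $O(\zeta)$.

\emph{The forces from $x_1$ and $x_2$ are summable.}
By (a) and (b),
\begin{gather*}
K_{11}\ge1,\qquad K_{22}\ge1-O(\eps),\qquad K_{12}=O(\eps),\qquad K_{13}=0,\\
K_{33}=(2+O(\eps))(1/10-r_3),\qquad|K_{23}|\le1.4\eps^2K_{33}.
\end{gather*}
Let $V_1$, $V_2$ and $V_3$ be the sums of $|u_1|$, $|u_2|$ and $K_{33}|u_3|$ over the steps since time $T$. Summing \eqref{eq:l1} gives, up to additive terms $o(1)$,
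\[V_1\le O(\eps)V_2,\qquad(1-O(\eps))V_2\le O(\eps)V_1+1.4\eps^2V_3,\qquad V_3\le1/10+O(\eps^2)V_2.\]
Hence $V_2\le0.15\eps^2$ and $V_1=O(\eps^3)$.

The same summation, applied to the negative part of $r_3$, shows that $r_3\ge-O(\eps^4)$, and that $K_{33}|u_3|$ sums to $O(\eps^4)$ over the steps with $u_3<0$. At those steps $K_{33}\ge0.19$, so the negative values of $u_3$ also sum to $O(\eps^4)$.

\emph{Hypothesis (b).}
Let $j\in J_3$, and apply \eqref{eq:pm} with $u=u_3$ and $\|\tilde g\|=O(|u_2|+\zeta)$. It shows that $a_j+q_j$ is at least $1-O(\eps^2)$ times each of its earlier values, and that $|a_j-q_j|=O(\eps^2)q_j$. Summing the updates of $w_j$, and using \eqref{eq:cone} at time $T$, we obtain
\[w_j=\alpha_3x_3+\alpha_2x_2+O(\eps^5)q_j,\qquad|\alpha_2|\le0.16\eps^2q_j,\qquad\alpha_3=(1+O(\eps^2))q_j.\]
Therefore $p_{1j}=-(1+O(\eps))\eps^3q_j$, $p_{2j}\ge0.8\eps^2q_j$, $p_{3j}>0$ and $p_{5j}<0$. The first identity in \eqref{eq:ids} gives $p_{4j}<0$. Finally, $r_3\ge-O(\eps^4)$ gives $\sum_{j\in J_3}a_j^2\le0.11$.

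\emph{Hypothesis (c).}
Every neuron has $\|g_j\|\le|u_3|\,\|x_3\|+O(|u_1|+|u_2|+\zeta)$. Since time $T$, a neuron in $J_0$ has thus grown by a factor of at most $O(1)\prod(1+u_3\|x_3\|)$. By \eqref{eq:pm}, this is at most $O(1)$ times the factor by which $a_j+q_j$ has grown for any $j\in J_3$. By \eqref{eq:sizes}, the neurons in $J_0$ have norm $O(\lambda^{\eps^4/11-O(\eps^5)})=o(\zeta)$.

\emph{Hypothesis (a).}
Up to errors $O(\zeta)$ per step, all neurons in $J_1$ obey the same linear recursion, with $g=u_1x_1+u_2x_2$. These vectors have total norm $O(\eps^2)$. So each such neuron has moved by $O(\eps^2)\pi_j+o(1)$, and
\[\theta_j=\pi_j(a,w)+O_z(\zeta\ln(1/\lambda))\]
for a common $(a,w)$. This gives all of (a) except the inactivity on $x_3$.

Let $\bar r_2$ be the residual of the subnetwork $J_1$ alone at $x_2$. Then $\bar r_2\ge r_2$, because the neurons in $J_3$ have non-negative outputs. By Proposition~\ref{pr:basic}~(i) and its proof,
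\[\bar r_2'=\bar r_2-(1+O(\eps))u_2+O(\eps|u_1|+\zeta),\qquad|r_1'|\le|r_1|-|u_1|+O(\eps|u_2|+\zeta).\]
Put $G=\bar r_2-|r_1|$. We have $u_2\le\eps^{10}(G+|r_1|)$, so while $G>0$,
\[G'\ge G-2\max\{u_2,0\}+|u_1|/2-O(\zeta)\ge(1-2\eps^{10})G-O(\zeta).\]
As $T'-T=O(\eps^{-5}\ln(1/\lambda))$, it follows that $G\ge\lambda^{O(\eps^5)}$. This is much larger than $\zeta\ln(1/\lambda)$. By \eqref{eq:ids} and $Q\le\zeta$, each $j\in J_1$ satisfies
\[a_jp_{3j}\le-\pi_j^2\eps^2G+O_z(\zeta\ln(1/\lambda))<0.\]
This closes the induction.

\emph{Convergence.}
While $r_3\ge1/20$, we have $u_3\ge\eps^5/20$. By \eqref{eq:pm} and \eqref{eq:sizes}, this lasts at most $21\eps^{-5}\ln(1/\lambda)$ steps. Afterwards $r_3\le0.06$ and $K_{33}\ge0.07$. Adding \eqref{eq:l1} for $i=1,2,3$ then shows that $|r_1|+|r_2|+|r_3|$ contracts by a factor $1-\eps^{10}/2$ per step, up to an error $O(\zeta)$. Hence $L(\theta^{T'})=o(1)$. The formula for $h_{\theta^t}$ follows from (a)--(c).
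\end{proof}

\section{Proofs for the implicit bias}

\begin{proof}[Proof of Theorem~\ref{th:bias}]
Take the dataset of Section~\ref{s:data} and $\tau_0=\eps^{13}$. First suppose that Assumption~\ref{ass} holds, that $A$ is regular, and that $\lambda=\mu^{-k}$ with $k$ large.

Suppose the machine halts. Then $L(\vartheta^t)\to0$ by Lemma~\ref{l:run}~(ii). By Lemma~\ref{l:first}~(i), the network reaches loss at most $\tau$, and at the first such time it is within $o(1)$ of some $E\vartheta^t$ with $L(\vartheta^t)\le2\tau$. Since $2\tau<\omega_iy_i^2/2$ for $i\le3$, the neuron $\vartheta^t$ is active on $x_1,x_2,x_3$. These points span the first summand, and $\Phi(c)\ge\rho\|c\|^2/2$. So $\|v^t-v^*\|\le C\sqrt\tau/2$ for a computable $C$. The hidden weights of $E\vartheta^t$ have rank~$1$, and (i) follows.

Suppose the machine does not halt. Up to time $T$ we have $r_3=1/10+o(1)$, so the loss exceeds $\tau$. By Lemma~\ref{l:second}, the loss is at most $\tau$ at some time in $[T,T']$. At any such time $r_3=O(\eps^4)$, and (ii) follows from the same lemma.

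It remains to pass to random initialisations and arbitrary scales. Fix the signs, and write $z=(z_1,\dots,z_m)$. Assumption~\ref{ass} is invariant under positive scaling of $z$, and $A$ is positively homogeneous of degree~$1$ in $z$. By Lemma~\ref{l:orbit}, on every ray where the assumption holds, $A$ is regular at all but countably many points.

Let $B_k$ be the set of $z$ that satisfy the assumption but for which the conclusion fails at scale $\mu^{-k}$. We have shown that the indicator of $B_k$ tends to zero almost everywhere. Write a general scale as $\lambda=\varrho\mu^{-k}$ with $\varrho\in[1,\mu)$. The Gaussian densities of $\varrho z$ have a common integrable majorant. By dominated convergence, $\Pr[\varrho z\in B_k]\to0$ uniformly in $\varrho$. The strict inequality in Proposition~\ref{pr:yard} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
For $m\ge50$, the probability in Theorem~\ref{th:bias} exceeds $0.99$. If the machine halts, then $0$ is accurate and all accurate numbers are below $0.04$. Otherwise $1/10$ is accurate and all accurate numbers are above $0.06$. This proves (i).

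For (ii), split the given set of interpolators into its parts with $h_\theta(x^\circ)\le0.05$ and with $h_\theta(x^\circ)\ge0.05$. Both are compact semialgebraic sets with rational descriptions. By the decidability of real closed fields, we can test them for emptiness and compute arbitrarily fine nets of them. We can therefore approximate the minimum of $R$ over each non-empty part. All minimisers lie in just one part, so either the other is empty or the two minima differ. We eventually learn which part contains the minimisers, and that decides halting.

For (iii), choose a rational $\tau\le\tau_0$ with $C\sqrt\tau\le0.01$, and a rational $\lambda$ below the supposed threshold. For each $t$ and each choice of signs, the initialisations for which the training stops at time $t$ with $h_\theta(x^\circ)<0.05$ form a computable semialgebraic set. The same holds for $h_\theta(x^\circ)>0.05$. The probabilities of these two outcomes can thus be approximated from below. Exactly one of them exceeds $1/2$, and finding it decides halting.
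\end{proof}

\section{Proofs for the step size threshold}

We use the following special case of \citet[Theorem~2.9]{ABS13}. Let $\psi$ be a semialgebraic $C^1$ function, and let $(\bar x^t)$ be a sequence on the unit sphere. Suppose there are constants $\alpha,\beta>0$ such that, for all $t$,
\[\psi(\bar x^{t+1})-\psi(\bar x^t)\ge\alpha\|\bar x^{t+1}-\bar x^t\|^2,\]
and the component of $\nabla\psi(\bar x^{t+1})$ tangent to the sphere has norm at most $\beta\|\bar x^{t+1}-\bar x^t\|$. Then the sequence converges.

\begin{lemma}\label{l:freeze}
Let $F(x)=Mx-\sum_{i\in I}\omega_i\sigma(x_i^\top x)x_i$, where $I$ is finite and $M$ is symmetric with $M\succeq\sum_{i\in I}\omega_ix_ix_i^\top$. Along any orbit $x^{t+1}=F(x^t)$, the sign of each $x_i^\top x^t$ is eventually constant.
\end{lemma}

\begin{proof}
We use induction on the dimension, the case of dimension zero being trivial. We may assume that the orbit never reaches $0$. We have $F=\nabla\psi$ for
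\[\psi(x)=\tfrac12x^\top\bigl(M-\textstyle\sum_i\omega_ix_ix_i^\top\bigr)x+\tfrac12\sum_i\omega_i\sigma(-x_i^\top x)^2.\]
This function is convex, non-negative, and positively homogeneous of degree~$2$.

Let $\bar x^t=x^t/\|x^t\|$, so that $F(\bar x^t)=\varrho_t\bar x^{t+1}$ with $\varrho_t>0$. By convexity,
\[\psi(\bar x^{t+1})-\psi(\bar x^t)\ge\varrho_t\,(\bar x^{t+1})^\top(\bar x^{t+1}-\bar x^t)=\tfrac12\varrho_t\|\bar x^{t+1}-\bar x^t\|^2.\]
Here $\varrho_t\ge(\bar x^t)^\top F(\bar x^t)=2\psi(\bar x^t)\ge2\psi(\bar x^0)$. The last quantity is positive, since $F$ vanishes wherever $\psi$ does. The tangential component of $F(\bar x^{t+1})$ has norm at most $\|F(\bar x^{t+1})-F(\bar x^t)\|$, and $F$ is Lipschitz. Hence $\bar x^t$ converges to a unit vector $e$, and $F(e)$ is a multiple of $e$.

The signs for those $i$ with $x_i^\top e\ne0$ are eventually constant. From then on, the orbit obeys
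\[x'=\tilde Mx-\textstyle\sum_{i:\,x_i^\top e=0}\omega_i\sigma(x_i^\top x)x_i,\qquad\tilde M=M-\sum_{i:\,x_i^\top e>0}\omega_ix_ix_i^\top.\]
Since $\tilde Me=F(e)$, the symmetric matrix $\tilde M$ preserves $e^\perp$. The projection of the orbit onto $e^\perp$ is therefore an orbit of a map of the same form in one dimension fewer. It determines the remaining signs, so the inductive hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Part (ii) follows from Lemma~\ref{l:run}, with $4\rho\le\delta$, because $\lambda e_1$ is an initial state for the plain neuron.

For (i), let $S$ be the set of points on which the current iterate $w$ is active. Each $i\in S$ satisfies $r_i\,x_i^\top(v^*-w)\ge r_i^2$, with equality if $y_i>0$. Also $\|g\|^2\le\|H\|\sum_{i\in S}\omega_ir_i^2$. Hence
\begin{equation}\label{eq:fejer}
\|w'-v^*\|^2\le\|w-v^*\|^2-\textstyle\sum_{i\in S}\omega_ir_i^2.
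\end{equation}
The residuals of the active points, and the step lengths, thus tend to zero. Eventually each point with a positive label has $x_i^\top w\le0$ or $x_i^\top w\ge y_i/2$, and the steps are too short to pass between these ranges. So the set $S_+$ of active points with positive labels is eventually constant.

From then on, \eqref{eq:fejer} holds with $v^*$ replaced by any point of
\[P=\{v\mid x_i^\top v=y_i\text{ for }i\in S_+,\ \ x_i^\top v\le0\text{ whenever }y_i=0\}.\]
The iterates are bounded and all their accumulation points lie in $P$, so they converge to some $w^\infty\in P$. The difference $w-w^\infty$ eventually obeys the recursion of Lemma~\ref{l:freeze}, with
\[M=\mathrm{Id}-\textstyle\sum_{i\in S_+}\omega_ix_ix_i^\top,\qquad I=\{i\mid y_i=0,\ x_i^\top w^\infty=0\}.\]
The hypothesis of that lemma holds because $\|H\|\le1$. So the whole activation pattern is eventually constant.

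The algorithm computes the iterates in exact rational arithmetic, and at each time $t$ tests whether the current pattern $S$ persists forever. To do so, it considers the affine recursion obtained by freezing $S$. This recursion has a fixed point, since it is gradient descent for a least squares problem. Its matrix $\mathrm{Id}-H_S$, where $H_S=\sum_{i\in S}\omega_ix_ix_i^\top$, is symmetric with eigenvalues in $[0,1]$.

After $k\ge1$ frozen steps, each $x_i^\top w$ thus equals a finite sum $\sum_l\alpha_l\beta_l^k$, with computable real algebraic coefficients and distinct positive algebraic bases. Either the sum is identically zero, or its dominant term determines its sign beyond a computable $k$. The finitely many earlier values can be checked directly, so the test is effective.

The test eventually succeeds. The limit is then $w^t+H_S^{+}g^t$, where $H_S^{+}$ is the pseudoinverse, and this vector is rational.
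\end{proof}

\end{document}
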